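# Growth Laws for the Critical Battery Capacity of Grid-Connected Photovoltaic Systems with Independent Random Days

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ru, Kleissl and Martínez defined the critical capacity of the battery in a grid-connected photovoltaic (PV) system as the size beyond which the operating cost no longer falls. Their upper bound on it is linear in the horizon. We determine how far this dependence can be improved when the tariff repeats daily and the $N$ days are independent, identically distributed, bounded, and each able to meet the import limit by itself. The critical capacity equals a storage term $\Pi_N$, up to a constant and a wear term $O(ZN)$, where $Z$ is the aging coefficient. We prove that $\mathbb E\,\Pi_N=O(\sqrt N)$ and that this order is attained.

With constant converter efficiency, $\Pi_N$ is bounded or logarithmic except at finitely many "balanced" import limits. At those limits, $\Pi_N/\sqrt N$ converges in law to a positive multiple of the range of Brownian motion. With strictly convex converter losses, the limit is a multiple of the largest gap between Brownian motion and its convex minorant. That multiple need not vanish with the curvature, so an arbitrarily small nonlinearity can turn a bounded storage term into one of order $\sqrt N$. An example with the original tariff and battery parameters shows the critical capacity rising and then falling as the import limit is relaxed.

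## I. Introduction

A battery installed next to a rooftop PV array can shift energy toward expensive hours and keep purchases from the grid below a contracted limit. Its size is often chosen by optimizing over a short record of weather and load, although it will operate for years. It is therefore important to know how the recommended size depends on the length of the record.

In [1], Ru, Kleissl and Martínez introduce a critical capacity for a system with time-of-use prices, peak shaving and battery aging. Their upper bound grows linearly with the horizon even when aging is neglected. Random PV generation and nonlinear converters are left for future work. In [2], they find the exact critical capacity of a related model with ideal PV output and constant load. For a given record, optimal schedules are described through shadow prices in [3], and value functions for sizing are computed in [4]. For random inputs, [5] studies investment under a long-run average cost, and [6] finds the marginal value of storage at zero capacity.

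Square-root and logarithmic sizes are familiar when storage is needed for reliability. Feller's analysis of the range [7] underlies the square-root law for reservoirs, and [8] obtains a logarithmic dependence on the failure probability for solar supply. In [9], inventory fluctuations of square-root order appear in a study of online trading regret with independent prices. In queueing, [10] shows that cost–delay tradeoffs depend on whether the mean load lies on a linear piece, at a corner, or on a strictly convex piece of the service cost. The same distinction appears below. To our knowledge, none of these works gives a growth law for the capacity at which the cost saturates.

We study this capacity when each day is feasible on its own. Reliability then requires no carry-over between days, so any growth beyond wear has an economic cause. The contributions, all under Assumption 1 below, are as follows:

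- i) We bound the expected critical capacity by $O(\sqrt N+ZN)$ and show that neither term can be reduced in order (Proposition 3 and Remark 2).
- ii) We find the growth law of the storage term for every positive daily tariff, both for constant efficiency and for strictly convex losses (Propositions 4 and 5).
- iii) We show that boundedness of the storage term can be destroyed by an arbitrarily small quadratic loss (Proposition 6).
- iv) For constant efficiency, a balanced limit and no price ties, we find the law of the capacity left at the end of the horizon when $Z\to0$ and $Z\sqrt N\to\infty$ (Proposition 7).

Several tools are borrowed. Shadow prices are used as in [3], and convex envelopes enter production planning in [11]. Treating one price level at a time follows the level-set method for total variation problems [12]. The underlying random walk and Brownian laws are known [7], [13]–[16]. What is new is that they govern the critical capacity.

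Section II states the model. Section III proves the bounds, and Section IV the growth laws. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

We use the model of [1] with data and controls that are constant on sampling slots. A slot is the unit of time, a day has $d$ slots, and the horizon has $n=dN$ slots. We write $x^\pm=\max(\pm x,0)$.

### A. Generation, Load, and Grid

The price $p_i>0$ in slot $i$ applies to purchases and sales. It is deterministic and has period $d$. Purchases may not exceed $D$, so the AC power available to the battery is

$$g_i=D+\eta_{\rm pv}P_{\rm pv}(i)-P_{\rm load}(i).$$

When $g_i<0$, the battery must discharge.

### B. Battery and Converters

Let $y_i$ be the energy added to the battery in slot $i$. The stored energy and the cumulative discharge are

$$E_t=\sum_{i\le t}y_i,\qquad Q_t=\sum_{i\le t}y_i^-.$$

The capacity lost by time $t$ is $ZQ_t$. The battery draws $\psi(y_i)$ from the AC bus, and we consider two kinds of converter.

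- **Model L** (constant efficiency, as in [1]): $\psi(y)=\max(y/\eta,\eta y)$, with $0<\eta\le1$.
- **Model S** (strictly convex losses): $\psi:\mathbb R\to\mathbb R$ is strictly convex and $\psi(0)=0$. There is a discharge rating $B>0$ such that $\psi$ is increasing on $[-B,\infty)$. We require $y_i\ge-B$ and assume $g_i\ge\psi(-B)$.

In both models the import limit reads $y_i\le a_i$, where $a_i=\psi^{-1}(g_i)$.

### C. Cost Minimization

A schedule $y$ is *admissible* if $y_i\le a_i$ and $E_t\ge0$ throughout, and also $y_i\ge-B$ in Model S. It *fits* capacity $C$ if

$$\max(E_t,\;T_c|y_t|)+ZQ_t\le C\qquad(1\le t\le n),\tag{1}$$

where $T_c$ is the minimum charging time. Up to a term independent of $y$, its cost is

$$F(y)=\sum_i f_i(y_i),\qquad f_i(x)=p_i\psi(x)+\kappa x^-.$$

In [1], $\kappa=KZ$, where $K$ is the price of lost capacity. We treat $\kappa>0$ and $Z\ge0$ as separate parameters. Whenever $Z$ varies with $N$, $\kappa$ is held fixed.

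### D. Storage Size Determination

Let $J(C)$ be the least cost of an admissible schedule that fits $C$, or $+\infty$ if there is none. Call a schedule *optimal* if it minimizes $F$ over all admissible schedules, and let $J(\infty)$ be its cost. The critical capacity of [1] is

$$C_N^c=\min\{C:J(C)=J(\infty)\}.$$

As in [1], the schedule is chosen with knowledge of the whole record.

**Assumption 1.** The daily vectors $(a_{kd+1},\dots,a_{kd+d})$, $k\ge0$, are independent and identically distributed, and $|a_i|\le A$ for a constant $A$. Moreover, $a_1+\dots+a_t\ge0$ for all $t\le d$, and $\mathbb E(a_1+\dots+a_d)>0$.

The condition on partial sums says that each day can be served from an empty battery. The admissible set is thus nonempty and compact, and $C_N^c$ exists. Assumption 1 is in force throughout.

**Problem 1.** Determine the growth of $C_N^c$ with $N$.

## III. Bounds on $C_N^c$

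In Model L, define

$$\overline p_i=p_i/\eta,\qquad \underline p_i=\eta p_i-\kappa,\qquad \theta_0=\max(0,\max_i\underline p_i),\qquad B=dA.$$

Here $\overline p_i$ is the cost of storing one unit, and $\underline p_i<\overline p_i$ is the net gain from releasing one. In Model S, put $\theta_0=0$. In both models, put $M=d\max(A,B)$.

For $\theta\ge0$, let $r_i(\theta)$ be the smallest minimizer of $f_i(x)-\theta x$ on $[-B,a_i]$. This is the best action when stored energy is valued at $\theta$. By convexity, $r_i$ is nondecreasing and left-continuous, and the set of minimizers is $[r_i(\theta),r_i(\theta+)]$. In Model L,

$$r_i(\theta)=\begin{cases}-B,&\theta\le\underline p_i,\\ -a_i^-,&\underline p_i<\theta\le\overline p_i,\\ a_i,&\theta>\overline p_i.\end{cases}\tag{2}$$

Define

$$X_\theta(t)=\sum_{i\le t}r_i(\theta),\qquad \xi(\theta)=X_\theta(d),\qquad m(\theta)=\mathbb E\,\xi(\theta).$$

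For a path $X$, its rise before $t$, its fall after $t$, and its *prominence* are

$$UX(t)=X(t)-\min_{s\le t}X(s),\qquad VX(t)=X(t)-\min_{u\ge t}X(u),$$

$$\operatorname{pr}(X)=\max_t\min\{UX(t),VX(t)\}.$$

The *storage term*, which does not depend on $Z$, is

$$\Pi_N=\sup_{\theta>\theta_0}\operatorname{pr}(X_\theta).$$

We use three elementary facts.

- **(F1)** $UX_\theta(t)$ is nondecreasing in $\theta$, and $VX_\theta(t)$ is nonincreasing, because every increment of $X_\theta$ is nondecreasing in $\theta$.
- **(F2)** $U$, $V$ and $\operatorname{pr}$ are 2-Lipschitz in the supremum norm. Observing $X_\theta$ only at the ends of days therefore changes them by at most $2M$. The observed path is a random walk with steps distributed as $\xi(\theta)$.
- **(F3)** If $\theta_0=0$, then $r_i(0)\le0$ for all $i$. If $\theta_0>0$, then (2) gives $\xi(\theta_0)\le-B+(d-1)A<0$. In either case $\xi(\theta_0)\le0$, so $UX_\theta\le2M$ for $\theta\le\theta_0$.

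We first describe the optimal schedules. Given $y$, write

$$h_i(\theta)=f_i(y_i)-\theta y_i-\min_{-B\le x\le a_i}\{f_i(x)-\theta x\}.$$

**Proposition 1.**

**i)** There are $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$, with $\lambda_i\ge\underline p_i$ in Model L, such that every admissible $y$ satisfies

$$F(y)-J(\infty)=\sum_i h_i(\lambda_i)+\sum_t(\lambda_t-\lambda_{t+1})E_t,\tag{3}$$

and every term on the right is nonnegative.

**ii)** Every optimal schedule has $E_n=0$. Some optimal schedule $\hat y$ satisfies $|\hat y_i|\le M$ and

$$\hat E_t\le\sup_{\theta>0}\min\{UX_\theta(t),VX_\theta(t)\}\quad\text{for all }t.\tag{4}$$

*Proof.* **i)** First minimize $F$ subject to $-B\le y_i\le a_i$ and $E_t\ge0$. The objective is finite and convex, and the constraints are linear. Hence the constraints $E_t\ge0$ have Lagrange multipliers $\nu_t\ge0$ [17, Thm. 28.2]. Put $\lambda_i=\sum_{t\ge i}\nu_t$. A solution $y^*$ has $h_i(\lambda_i)=0$ and $\nu_tE^*_t=0$. Since $\sum_i\lambda_iy_i=\sum_t\nu_tE_t$, identity (3) holds with $F(y^*)$ in place of $J(\infty)$. This settles Model S.

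In Model L the bound $y_i\ge-B$ is artificial, and we must show that $\lambda_i\ge\underline p_i$. Let $k$ be the number of indices $i\le n$ with $\lambda_i\ge\theta_0$. The claim is clear for $i\le k$. If $k<n$, then $E_k^*=0$. For $k<i\le\min(k+d,n)$ we then have

$$y_i^*\ge-E_{i-1}^*\ge-(d-1)A>-B,$$

which forces $\lambda_i\ge\underline p_i$. Any $d$ consecutive slots after $k$ would include one with $\underline p_i=\theta_0>\lambda_i$. So $n<k+d$, and the claim holds for all $i$.

Consequently $f_i(x)-\lambda_ix$ is nonincreasing for $x\le0$, and $h_i(\lambda_i)\ge0$ even if $y_i<-B$. It follows that $F(y^*)=J(\infty)$.

**ii)** If $E_n>0$, slightly lowering the last positive $y_i$ preserves admissibility and lowers the cost. So optimal schedules have $E_n=0$.

Among optimal schedules with all $y_i\ge-B$, let $\hat y$ minimize $\sum_tE_t$. Fix $t$ with $\hat E_t>0$, and let $s<t<u$ be the nearest zeros of $\hat E$. By (3), $\lambda_i$ has a constant value $\theta$ on $(s,u]$, and there $r_i(\theta)\le\hat y_i\le r_i(\theta+)$. Also $\theta>0$, because $\hat y_{s+1}>0$.

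Suppose that $\hat y_i>r_i(\theta)$ for some $i\in(s,t]$ and $\hat y_j<r_j(\theta+)$ for some $j\in(t,u]$. Moving a small amount from $\hat y_i$ to $\hat y_j$ preserves optimality and lowers $\sum_tE_t$, a contradiction. So one of the following holds.

- $\hat y=r(\theta)$ on $(s,t]$. Then $\hat E_t=X_\theta(t)-X_\theta(s)$, and $\hat E_t=-\sum_{t<i\le u}\hat y_i\le X_\theta(t)-X_\theta(u)$.
- $\hat y=r(\theta+)$ on $(t,u]$. Then $\hat E_t=X_{\theta+}(t)-X_{\theta+}(u)$, and $\hat E_t\le X_{\theta+}(t)-X_{\theta+}(s)$.

Both cases give (4), the second by taking a limit from the right. ∎

The storage term determines the critical capacity up to wear and a constant.

**Proposition 2.** For every weather record and every $Z\ge0$,

$$J(C)-J(\infty)\ge\int_{\theta_0}^\infty\big(\operatorname{pr}(X_\theta)-C\big)^+d\theta.\tag{5}$$

With $c_0=(2+T_c)M$,

$$\max\Big(\Pi_N,\;Z\sum_{i\le n}a_i^-\Big)\le C_N^c\le\Pi_N+c_0+ZdAN.\tag{6}$$

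*Proof.* Let $y$ be admissible and fit $C$. The function $h_i$ is convex, has derivative $r_i(\theta)-y_i$ almost everywhere, and is nonnegative for $\theta\ge\min(\lambda_i,\theta_0)$. Define

$$w_i(\theta)=\begin{cases}(r_i(\theta)-y_i)^+,&\theta<\lambda_i,\\ (y_i-r_i(\theta))^+,&\theta\ge\lambda_i.\end{cases}$$

Since $r_i$ is monotone, $w_i$ vanishes on at least one side of $\lambda_i$. Its integral on the other side measures a decrease of $h_i$ from the value $h_i(\lambda_i)$. Therefore $\int_{\theta_0}^\infty w_i\le h_i(\lambda_i)$.

Fix $\theta>\theta_0$ with $\operatorname{pr}(X_\theta)>C$, and let $s<t<u$ attain the prominence. If $\lambda_t>\theta$, then

$$\sum_{s<i\le t}w_i(\theta)\ge X_\theta(t)-X_\theta(s)-(E_t-E_s)\ge\operatorname{pr}(X_\theta)-C.$$

If $\lambda_t\le\theta$, then

$$\sum_{t<i\le u}w_i(\theta)\ge X_\theta(t)-X_\theta(u)+(E_u-E_t)\ge\operatorname{pr}(X_\theta)-C.$$

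Integrating and using (3) proves (5).

If $C<\Pi_N$, left-continuity in $\theta$ makes the integral in (5) positive. Thus $C_N^c\ge\Pi_N$. Every admissible schedule has $Q_n\ge\sum a_i^-$, which gives the other lower bound.

Finally, (4) and (F3) give $\hat E_t\le\max(\Pi_N,2M)$. Also $|\hat y_t|\le M$ and $\hat Q_n=\sum\hat y_i^+\le dAN$. Substituting in (1) gives the upper bound. ∎

**Remark 1.** Averaging a continuous-time control over each slot preserves admissibility and $E_t$. By Jensen's inequality, it increases neither the cost nor $Q_t$. The lower bounds above use only $E_t\le C$ and $ZQ_n\le C$. Hence Proposition 2 also holds when the control may vary within slots.

We can now replace the linear storage term in the bound of [1] by a square root. Write $\|\cdot\|_2$ for the root mean square, and let $\bar\sigma=\sum_{i\le d}\sqrt{\operatorname{Var}a_i}$.

**Proposition 3.** In both models, $\|\Pi_N\|_2\le2\bar\sigma\sqrt N+2M$. Hence

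$$\mathbb E\,C_N^c\le2\bar\sigma\sqrt N+ZdAN+2c_0.$$

*Proof.* Let $S$ be a centered random walk with step variance $v^2$. Its rise satisfies $US(k+1)=(US(k)+S_{k+1}-S_k)^+$, so $\mathbb E[US(N)^2]\le Nv^2$. The same holds for $-S$, and the two rises add up to the range. Thus

$$\Big\|\max_{k\le N}S_k-\min_{k\le N}S_k\Big\|_2\le2v\sqrt N.\tag{7}$$

For large $\theta$ we have $r_i(\theta)=a_i$, so $m(\theta)>0$. Let $\theta_*=\inf\{\theta>\theta_0:m(\theta)\ge0\}$. By left-continuity and (F3), $m(\theta_*)\le0\le m(\theta_*+)$. Some deterministic convex combination $X^*$ of $X_{\theta_*}$ and $X_{\theta_*+}$ therefore has centered daily increments. Each $r_i(\theta)$ is the minimum of $a_i$ and a constant, so these increments have standard deviation at most $\bar\sigma$.

As in (F1), $UX_\theta\le UX^*$ for $\theta\le\theta_*$, and $VX_\theta\le VX^*$ for $\theta>\theta_*$. So $\Pi_N$ is at most the range of $X^*$. Now apply (F2), (7) and (6). ∎

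## IV. Growth Laws for $C_N^c$

Let $W$ be a standard Brownian motion, taken on $[0,1]$ unless stated otherwise, and let $\Rightarrow$ denote convergence in law. Let $\bar\Phi$ be the standard normal tail function, and let $q=\mathbb E\sum_{i\le d}a_i^-$ be the mean daily forced discharge.

### A. Constant Converter Efficiency

In Model L, the numbers $\overline p_i$ cut $(\theta_0,\infty)$ into intervals $I_1<\dots<I_\ell$, each open on the left. By (2), $X_\theta$ is the same path for all $\theta\in I_j$. Its daily increment is

$$\xi_j=\sum_{i\le d:\ \overline p_i<\theta}a_i^+-\sum_{i\le d}a_i^-.$$

This is the energy that can be stored in a day at a unit cost below $\theta$, minus the energy needed for peak shaving. Call $\xi_j$ *two-sided* if it takes each sign with positive probability. Call the import limit $D$ *balanced* if some two-sided $\xi_j$ has mean zero.

**Proposition 4.** In Model L, exactly one of the following cases occurs.

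**i)** No $\xi_j$ is two-sided. Then $\Pi_N\le2M$.

**ii)** Some $\xi_j$ is two-sided, but $D$ is not balanced. For each two-sided $\xi_j$, let $\gamma_j$ be the nonzero root of $\mathbb E e^{\gamma\xi_j}=1$. Then

$$\frac{\Pi_N}{\log N}\to\max_j\frac1{|\gamma_j|}\quad\text{in probability}.$$

**iii)** $D$ is balanced. Let $\sigma^2>0$ be the variance of a centered $\xi_j$. Then $\Pi_N/(\sigma\sqrt N)\Rightarrow\operatorname{pr}(W)$, where

$$\mathbb P(\operatorname{pr}(W)\ge h)=8\sum_{k\ge1}(-1)^{k-1}k\,\bar\Phi(2kh),\qquad h>0.\tag{8}$$

Moreover, $\mathbb E\,\Pi_N\sim\sigma\sqrt{2N/\pi}$.

*Proof.* By (F2), it suffices to study the prominence of a random walk $S$ with steps distributed as $\xi_j$, for each $j$. If $\xi_j$ is not two-sided, then $S$ is monotone and $\operatorname{pr}(S)=0$. This proves **i)**.

**ii)** Time reversal preserves prominence and negates the steps. We may therefore assume that $\mathbb E\xi_j<0$, so that $\gamma=\gamma_j>0$. We use the standard argument for maximal segment sums [13]. Optional stopping of $e^{\gamma S_k}$ gives

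$$e^{-\gamma(x+M)}\le\mathbb P\big(\sup_kS_k\ge x\big)\le e^{-\gamma x}\qquad(x>0).$$

A union bound over starting points shows that $\operatorname{pr}(S)\le(1+\varepsilon)\gamma^{-1}\log N$ with probability tending to one.

For the lower bound, put $x=(1-\varepsilon)\gamma^{-1}\log N$ and $L=\lceil\log^2N\rceil$. By Hoeffding's inequality, $\mathbb P(\sup_{k>L}S_k\ge0)$ decays faster than every power of $N$. So a block of $L$ steps contains a rise of $x$ with probability at least a constant times $N^{-1+\varepsilon}$.

The first half of the walk contains $\lfloor N/(2L)\rfloor$ independent blocks. With probability tending to one, some block contains such a rise. By the strong law of large numbers, the fall from every time $t\le N/2$ to time $N$ exceeds $x$ with probability tending to one. Hence $\operatorname{pr}(S)\ge x$ with probability tending to one.

**iii)** The $\xi_j$ are ordered, so all centered ones coincide almost surely. The others contribute at most $O(\log N)$ in probability, by the preceding cases. Donsker's theorem and (F2) give the convergence. Proposition 3 gives uniform integrability, so the means converge too.

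To identify the law we use the decomposition of [14]. Let $\tau_1$ be the first time that $W$ is $h$ above its running minimum. Let $\tau_2$ be the further time until $W$ is $h$ below its maximum since $\tau_1$. No point with rise $h$ precedes $\tau_1$, and the highest point of $[\tau_1,\tau_1+\tau_2]$ has rise and fall at least $h$. So $\operatorname{pr}(W)\ge h$ exactly when $\tau_1+\tau_2\le1$.

By Lévy's theorem and the strong Markov property, $\tau_1$ and $\tau_2$ are independent copies of the time at which $|W|$ first reaches $h$. Thus

$$\mathbb E e^{-z(\tau_1+\tau_2)}=\frac1{\cosh^2(h\sqrt{2z})}=4\sum_{k\ge1}(-1)^{k-1}k\,e^{-2kh\sqrt{2z}}.$$

The function $e^{-x\sqrt{2z}}$ is the transform of the first passage time of $W$ to $x$, which is at most 1 with probability $2\bar\Phi(x)$. The series converges absolutely, and termwise inversion gives (8).

By scaling, $\operatorname{pr}(W)$ has the law of $(\tau_1+\tau_2)^{-1/2}$ with $h=1$. Its mean is

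$$\frac1{\sqrt\pi}\int_0^\infty\frac{dz}{\sqrt z\,\cosh^2\sqrt{2z}}=\sqrt{2/\pi}.\qquad∎$$

The law (8) is that of half the range of $W$ [7].

**Remark 2.** By (6), these are lower bounds on $C_N^c$ for every $Z$. The limit in ii) holds for $C_N^c$ itself if $ZN=o(\log N)$, and the limit in iii) holds for $C_N^c$ if $Z\sqrt N\to0$. At a balanced limit we have $q>0$ and

$$\mathbb E\,C_N^c\ge\max\big\{(1-o(1))\,\sigma\sqrt{2N/\pi},\;ZqN\big\}.$$

So the order $\sqrt N+ZN$ in Proposition 3 is attained, uniformly in $Z$.

**Remark 3.** The algorithms of [1] accept any $C$ with $J(C)-J(\infty)<\tau_{\rm cost}$. By (5), such a $C$ is at least $\operatorname{pr}(X_\theta)-\tau_{\rm cost}/|I_j|$ for $\theta\in I_j$. The lower bound in iii) therefore survives every tolerance $\tau_{\rm cost}=o(\sqrt N)$.

**Remark 4.** The mean of $\xi_j$ is nondecreasing in $D$, and it increases strictly while forced discharge has positive probability. So each $j$ gives at most one balanced value of $D$.

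### B. Strictly Convex Converter Losses

With nonlinear losses, square-root growth needs no special choice of $D$. In Model S each $r_i$ is continuous, and hence so is $m$. Since $m(0)\le0$ and $m$ is eventually positive, there is a $\theta_*\ge0$ with $m(\theta_*)=0$. By monotonicity, $\xi(\theta_*)$ is almost surely the same for every such choice.

Let $G$ be the largest vertical distance between $W$ and its greatest convex minorant on $[0,1]$. Balabdaoui and Pitman [15] determine its law and compute $\mathbb E\,G\approx0.9994$.

**Proposition 5.** In Model S, let $\sigma^2=\operatorname{Var}\xi(\theta_*)$. Then $\Pi_N/\sqrt N\Rightarrow\sigma G$, with convergence of means. If $Z\sqrt N\to0$, the same holds for $C_N^c/\sqrt N$.

*Proof.* By (F1), $\Pi_N$ is at most the range of $X_{\theta_*}$, which is at most $2M$ if $\sigma=0$. So assume that $\sigma>0$. Then $m(0)<0$, since otherwise $\xi(\theta_*)=\xi(0)=0$ almost surely.

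For $v\in[0,1]$, put

$$Y_\theta(v)=X_\theta(d\lfloor Nv\rfloor)/\sqrt N,\qquad W_\mu(v)=\sigma W(v)+\mu v.$$

Fix a positive integer $L$, and let $\mu$ range over the multiples of $1/L$ in $[-L,L]$. For large $N$, choose $\theta_\mu>0$ with $m(\theta_\mu)=\mu/\sqrt N$. These thresholds increase with $\mu$.

The daily increments of $X_{\theta_\mu}-X_{\theta_*}$ are independent, have one sign, are bounded by $2M$, and have mean $\mu/\sqrt N$. Their variance is therefore at most $2M|\mu|/\sqrt N$. Kolmogorov's inequality gives

$$\sup_v|Y_{\theta_\mu}(v)-Y_{\theta_*}(v)-\mu v|\to0\quad\text{in probability}.$$

By Donsker's theorem, $Y_{\theta_\mu}\Rightarrow W_\mu$ jointly over the grid.

For $\theta$ between consecutive thresholds, $Y_\theta$ lies between the two corresponding paths. By (F2), its prominence exceeds the maximum over the grid by at most $2/L+o(1)$ in probability, uniformly in $\theta$. For $\theta$ outside the grid, (F1) bounds its prominence by $\max VY_{\theta_L}$ or $\max UY_{\theta_{-L}}$.

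Up to an error tending to zero in probability, $\Pi_N/\sqrt N$ therefore lies between two variables that converge in law to

$$P_L=\max_{\mu\text{ in the grid}}\operatorname{pr}(W_\mu)\quad\text{and}\quad\max\{P_L+2/L,\ \max VW_L,\ \max UW_{-L}\}.$$

As $L\to\infty$, the last two entries tend to zero by uniform continuity of $W$. So both limits tend almost surely to $\sup_{\mu\in\mathbb R}\operatorname{pr}(W_\mu)$.

For $s<t<u$, the quantity

$$\min\{W_\mu(t)-W_\mu(s),\ W_\mu(t)-W_\mu(u)\}$$

is largest when $W_\mu(s)=W_\mu(u)$. It then equals the height of $\sigma W(t)$ above the chord from $s$ to $u$. The infimum of these chords at $t$ is the greatest convex minorant. Hence $\sup_\mu\operatorname{pr}(W_\mu)=\sigma G$. The remaining claims follow from Proposition 3 and (6). ∎

The coefficient $\sigma$ need not be small when the nonlinearity is small.

**Proposition 6.** Consider data for Model L with $\theta_0>0$ and all $g_i\ge0$. Let $\Gamma=\{i\le d:\overline p_i<\theta_0\}$, and suppose that

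$$\sigma_0^2=\eta^2\operatorname{Var}\sum_{i\in\Gamma}g_i>0.$$

In Model L, $\Pi_N\le2M$. Now use the converter $\psi_\rho(y)=\max(y/\eta,\eta y)+\rho y^2$, with $B=dA$. For every sufficiently small $\rho>0$, we have $\Pi_N/\sqrt N\Rightarrow\sigma_\rho G$, and $\sigma_\rho\to\sigma_0$ as $\rho\to0$.

*Proof.* All $\xi_j$ are nonnegative, so the first claim is Proposition 4 i).

For $\rho<\eta/(2B)$, the converter $\psi_\rho$ belongs to Model S. The bounds $a_i^\rho=\psi_\rho^{-1}(g_i)\in[0,A]$ satisfy Assumption 1 and converge uniformly to $\eta g_i$. Let $w$ be the number of slots per day with the top price $p_{\max}$, and put

$$v=\frac1w\,\mathbb E\sum_{i\in\Gamma}a_i^\rho\in(0,B],\qquad\theta_*=\theta_0-2\rho p_{\max}v.$$

In a top-price slot, $f_i'(x)=\theta_0+2\rho p_{\max}x$ for $x<0$, so $r_i(\theta_*)=-v$. For small $\rho$, a slot in $\Gamma$ has $\theta_*>\overline p_i+2\rho p_iA$, so $r_i(\theta_*)=a_i^\rho$. Every other slot has $\underline p_i<\theta_*<\overline p_i$, so $r_i(\theta_*)=0$.

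Thus $\xi(\theta_*)=\sum_{i\in\Gamma}a_i^\rho-wv$ is centered, and its variance tends to $\sigma_0^2$. Apply Proposition 5. ∎

### C. Horizons Dominated by Aging

When $Z\sqrt N$ is large, wear consumes most of a critically sized battery at a balanced limit. The natural quantity is then the usable capacity left at the end,

$$R_N=C_N^c-ZQ_n.$$

**Proposition 7.** In Model L, let $D$ be balanced, let $\sigma$ be as in Proposition 4 iii), and suppose that $\overline p_i\ne\underline p_k$ for all $i,k$. Then $Q_n$ is the same for all optimal schedules. If $Z\to0$ and $Z\sqrt N\to\infty$, then for every $x>0$,

$$\mathbb P\Big(R_N\le\frac{\sigma^2x}{qZ}\Big)\to1+2\sum_{k\ge1}(-1)^ke^{-2k^2x}.$$

The proof is in the Appendix. The limit is the law of the square of a Kolmogorov variable. In this regime the capacity needed beyond wear is of order $1/Z$, and its limit law no longer depends on the horizon.

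## V. Example

### A. Setting

We take hourly slots and the parameters of [1]: $\eta=0.9$, $T_c=12$ h, $Z=3\times10^{-4}$, and $\kappa=4.5$ ¢/kWh. The price is 16.5 ¢/kWh during 11:00–18:00, 7.8 ¢/kWh during 6:00–11:00 and 18:00–22:00, and 6.1 ¢/kWh otherwise. Thus $\theta_0=10.35$, and only the on-peak storing cost $16.5/0.9$ exceeds it.

The load and weather are constructed as follows.

- The load is 1610 W during 18:00–22:00 and 700 W otherwise.
- During 8:00–11:00, the AC output of the PV array is 600 W or 1200 W, according to a fair coin tossed each day.
- The PV output is 1200 W during 11:00–16:00 and zero in the remaining hours.

Assumption 1 holds for $D\ge700$ W. For $700\le D\le900$,

$$\xi_1=\pm810+\Big(13\times0.9+\frac4{0.9}\Big)(D-800)\ \text{Wh},\qquad\xi_2>0.$$

### B. Results

By Proposition 4, the storage term is bounded for $51\le|D-800|\le100$ and logarithmic for $0<|D-800|\le50$. At $D=800$, its mean is asymptotic to $810\sqrt{2N/\pi}$ Wh.

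The effect is already present over ten years ($N=3650$), with the actual aging coefficient and rate constraint.

| Import limit | Critical capacity | Validity |
|---|---|---|
| 700 W | at most 17.4 kWh | every weather record |
| 800 W | at least 26.9 kWh | probability above $1/2$ |
| 900 W | at most 21.3 kWh | every weather record |

For $D=700$, charge at the limit each morning, top up during on-peak hours to the evening requirement, and discharge only in the evening. This schedule satisfies the multiplier conditions with $\lambda_i\equiv16.5/0.9$, so it is optimal. Its power is at most 1080 W. Its stored energy and daily discharge are below 4045 Wh. By (1), it fits $12\times1080+ZN\times4045<17400$ Wh.

For $D=900$, take $y_i=a_i$ outside on-peak hours, except that the battery is idle in the last two hours of the horizon. Sell the excess over the evening requirement evenly during on-peak hours. The multipliers are $6.1/0.9$ in the last two hours and $10.35$ before them. The power is at most 1260 W. The stored energy and daily discharge are at most 5580 Wh. This schedule fits $12\times1260+ZN\times5580<21300$ Wh.

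For $D=800$ and $\theta\in I_1$, the path $X_\theta$ equals $810S_k$ at the end of day $k$, where $S$ is a simple random walk. At 18:00 on that day it equals $810S_k+3420$. The process $US(k)(US(k)+1)-k$ is a martingale. So a rise of 29 followed by a fall of 29 takes $2\times29\times30=1740$ days on average. By Markov's inequality, it is completed within 3650 days with probability above $1/2$. On that event, (6) gives $C_N^c\ge29\times810+3420=26910$ Wh.

For comparison, at $D=800$ the leading term $810\sqrt{2N/\pi}$ is about 39 kWh, while the upper bound proposed in [1] is about 102 MWh. For $D\ge1610$, the same data satisfy the hypotheses of Proposition 6 with $\sigma_0=810$ Wh.

## VI. Conclusions

Under Assumption 1, the linear bound of [1] can be replaced in expectation by one of order $\sqrt N+ZN$, and by none of smaller order. With constant efficiency, square-root growth of the storage term occurs exactly at balanced import limits. With strictly convex losses, it occurs whenever the daily charge at the balancing shadow price is random. A critical capacity computed from a few days therefore need not predict its value over a lifetime.

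These results concern cost saturation under perfect foresight. They do not give the best size once unused capacity carries a capital cost. Seasonal weather and dependence between days are also not covered.

## Appendix

**Proof of Proposition 7**

*Total discharge.* By Proposition 1, an optimal schedule is empty at both ends of each maximal block on which $\lambda$ is constant. On such a block, total charge equals total discharge. The value of $\lambda$ differs either from all $\overline p_i$, which determines every $y_i^+$, or from all $\underline p_i$, which determines every $y_i^-$. So $Q_n$ is the same for all optimal schedules.

*Scaling.* Let $j$ be the first index with $\xi_j$ centered. Fix $\theta$ in the interior of $I_j$, and put $X=X_\theta$ and $V_k=VX(n-dk)$. Let $H_k^+$ and $H_k^-$ be the sums of $r_i(\theta)^+$ and $a_i^-$ over the last $k$ days. Both have mean $qk$.

Read the days backward. By Donsker's theorem, Lévy's theorem and the law of large numbers, uniformly on bounded intervals of $v$,

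$$ZV_{\lfloor v/Z^2\rfloor}\Rightarrow\sigma|W(v)|,\qquad Z^2H^\pm_{\lfloor v/Z^2\rfloor}\to qv.\tag{9}$$

Write $\Omega_L=\sup_{0\le v\le L}(\sigma|W(v)|-qv)$.

*Lower bound.* Let $y$ be an optimal schedule that fits $C_N^c$, and let $t_\theta$ be the number of indices with $\lambda_i>\theta$. Then $E_{t_\theta}=0$. Also $y_i\ge r_i(\theta)$ for $i\le t_\theta$, and $y_i\le r_i(\theta)$ afterward. Since $E\ge0$, the time $t_\theta$ minimizes $X$, and $E_t\ge VX(t)$ for $t\ge t_\theta$.

For $t=n-dk\ge t_\theta$, we have $Q_n-Q_t=E_t+\sum_{i>t}y_i^+\le E_t+H_k^+$. Hence (1) gives, for $Z\le1$,

$$R_N\ge E_t-Z(Q_n-Q_t)\ge(1-Z)V_k-ZH_k^+.$$

Fix $L$. Then $L/Z^2=o(N)$, and $W$ almost surely does not attain its minimum over $[0,1]$ at 1. So with probability tending to one, $t_\theta$ precedes the last $L/Z^2$ days. On that event, (9) bounds $ZR_N$ below by a variable that converges in law to $\Omega_L$.

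*Upper bound.* Let $\theta_1$ be the left endpoint of $I_j$. We claim that $m(\theta_1)<0$. For $j>1$, this follows from the choice of $j$. For $j=1$, we must have $\theta_0>0$, since otherwise $\xi_1\le0$ would not be two-sided. The claim then follows from (F3).

Put $U_k=UX_{\theta_1}(n-dk)$, and choose $\gamma>0$ with $\mathbb Ee^{\gamma\xi(\theta_1)}\le1$. The maximal inequality gives $\mathbb P(U_k>x+2M)\le e^{-\gamma x}$. By a union bound, $\Lambda=\max_kU_k/\log(k+2)$ is bounded in probability.

By (4) and (F1), $\hat E_t\le\max\{VX(t),UX_{\theta_1}(t)\}$. The discharge during the last $k$ days is at least $H_k^-$. Applying (1) to $\hat y$ therefore gives

$$R_N\le c_0+\max_{0\le k\le N}\Big[\max\{V_k,\Lambda\log(k+2)\}-ZH_k^-\Big].\tag{10}$$

By (9), $Z$ times the maximum over $k\le L/Z^2$ converges in law to $\Omega_L$.

With probability tending to one, every $k>L/Z^2$ satisfies $H_k^-\ge qk/2$ and $\Lambda\log(k+2)\le Zqk/2$. On the range $2^iL/Z^2<k\le2^{i+1}L/Z^2$, (7) and Chebyshev's inequality show that some $V_k$ exceeds $Zqk/2$ with probability $O(2^{-i}/L)$. Summing over $i\ge0$, all terms of (10) with $k>L/Z^2$ are nonpositive, except with probability $O(1/L)+o(1)$.

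*Conclusion.* Letting $L\to\infty$ in both bounds gives $ZR_N\Rightarrow\sup_{v\ge0}(\sigma|W(v)|-qv)$. Doob's formula [16] states that, for $\alpha,\beta>0$,

$$\mathbb P\big(|W(v)|\le\alpha v+\beta\text{ for all }v\ge0\big)=1+2\sum_{k\ge1}(-1)^ke^{-2k^2\alpha\beta}.$$

Taking $\alpha=q/\sigma$ and $\beta=\sigma x/q$ completes the proof. ∎
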